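# Coarse Mean Estimation at the Fisher Rate: Optimal Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a Gaussian mean $\mu^\star\in\mathbb R^d$ when each sample is reported only through the cell of an unknown convex partition that contains it. For $\alpha$-information preserving partitions and $\|\mu^\star\|\le D$, Kalavasis, Mehrotra, Zampetakis, Zhou, and Zhu gave a polynomial-time algorithm that uses $\widetilde O\big(d(D^2+\varepsilon^{-2})\alpha^{-4}\log(1/\delta)\big)$ samples. We give a polynomial-time algorithm that needs no bound on the mean and uses
$$O\left(\frac{d+\log(1/\delta)}{\alpha^2}\Big(\frac1{\varepsilon^2}+\log\frac1\alpha\Big)\right)$$
samples. For $d\ge2$, we prove that this is optimal up to an absolute constant whenever $\varepsilon^{-2}\ge\log(1/\alpha)$. For small $\varepsilon$, the algorithm is moreover optimal on *each* identifiable convex partition, at a rate set by the Fisher information. The main tool is a dimension-free bound on the third derivative of the coarse log-likelihood. We also address the two open directions of the earlier work: the algorithm extends to log-concave noise, and the problem becomes NP-hard under randomized reductions when the covariance is unknown.

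## 1 Introduction

Instruments round, surveys report brackets, and detectors saturate. In each case the analyst is told a region in which a measurement fell, and the measurement itself is lost. Such observations are called *coarse* [HR91]. This paper asks how many of them an efficient algorithm needs in order to estimate a mean.

**Problem Setup.** An unknown partition $\mathcal P$ divides $\mathbb R^d$ into convex cells. Points $x_1,\dots,x_n$ are drawn independently from $\mathcal N(\mu^\star,I)$, and the learner sees the cells $P_i\ni x_i$. It must find $\widehat\mu$ with $\|\widehat\mu-\mu^\star\|\le\varepsilon$ with probability $1-\delta$. Without convexity, even fitting the observed distribution is NP-hard [FKKT21].

**Prior Sample Complexity Results.** Earlier guarantees assume that coarsening retains an $\alpha$ fraction of total variation distance. Fotakis, Kalavasis, Kontonis, and Tzamos [FKKT21] showed that the exact maximum likelihood estimator succeeds with $\widetilde O(d/(\alpha^2\varepsilon^2))$ samples. The first polynomial running time is due to Kalavasis, Mehrotra, Zampetakis, Zhou, and Zhu [KMZZZ26, Theorem 3.2]. Given $D\ge\|\mu^\star\|$, their algorithm uses
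$$\widetilde O\left(\frac{dD^2\log(1/\delta)}{\alpha^4}+\frac{d\log(1/\delta)}{\alpha^4\varepsilon^2}\right)\tag{1}$$
samples. To our knowledge, this is the best bound for an efficient algorithm. Two questions remain, the second of which is posed in [KMZZZ26, Section 5].

- **Q1.** What is the sample complexity of a given convex partition, and can it be attained in polynomial time?
- **Q2.** Is efficient estimation still possible with non-Gaussian noise, or with unknown covariance?

**Our Contributions.**

▶ **Algorithm (Theorem 3.1).** We remove $D$ from (1), replace $\alpha^{-4}$ by $\alpha^{-2}$, make the dependence on $\log(1/\delta)$ additive, and remove all other logarithms from the leading term. The result also sharpens the statistical bound of [FKKT21]. It follows from a finer guarantee in terms of the Fisher information.

▶ **Matching Lower Bounds (Theorem 3.2).** The leading term is optimal in the worst case, and the Fisher-information guarantee is optimal for every identifiable partition.

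▶ **Beyond Standard Gaussians (Theorems 3.3 and 3.4).** The algorithm handles log-concave noise with $\widetilde O(d/(\alpha^2\varepsilon^2))$ samples. With unknown covariance, no polynomial-time algorithm exists unless $\mathsf{NP}=\mathsf{RP}$.

**Statistical Techniques.** Conditioning a Gaussian on a convex cell reduces its variance, and the amount lost is the curvature that the cell contributes to the likelihood. We prove that this amount changes slowly, in *relative* terms, as the mean moves (Lemma 4.1). It therefore suffices to control the empirical Hessian at a single point.

**Algorithmic Techniques.** We minimize the empirical negative log-likelihood with one call to a log-concave sampler, run jointly on the mean and the hidden points. The distance to $\mu^\star$ then affects only the running time, and only through its logarithm.

### 1.1 Related Works

**Coarse and Truncated Data.** Besides (1), [KMZZZ26] prove that a convex partition fails to be identifiable exactly when almost all of its cells are parallel slabs. Their algorithm builds on the stochastic gradient analysis of [KMZ25]. In the related truncated model, samples outside a set are discarded altogether [DGTZ18]. Optimal sample complexity for halfspace truncation was obtained in [LSSW26].

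**Finite-Sample Likelihood Theory.** Finite-sample versions of Fisher-information rates appear in [Spo12, GLP23]. Our passage from a third-derivative bound to such a rate follows the self-concordance method of Bach [Bac10] and Ostrovskii and Bach [OB18]. Our contribution is to prove a suitable bound for every convex cell.

**Log-Concave Measures.** Bubeck and Eldan [BE15] bound third moments by the variance. We need a bound by the variance *deficit*, which can be far smaller. Stability of Gaussian variance reduction is studied from a geometric viewpoint in [HLRV23]. Lemma 4.1 has the form of Hamilton's gradient estimate for bounded solutions of the heat equation [Ham93].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $B(x,r)$ for Euclidean balls, and $\varphi,\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a nonempty convex set $P$, let $\sigma_P$ be Lebesgue measure on its affine hull, restricted to $P$. For a singleton this is a unit mass.

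### 2.1 The Coarse Observations Model

Let $\mathcal N_{\mathcal P}(\mu)$ be the law of the cell containing $x\sim\mathcal N(\mu,I)$. Throughout, a *convex partition* has convex cells, and the conditional law of $x$ given its cell $P$ is the Gaussian restricted to $P$, with reference measure $\sigma_P$. Equivalently, Lebesgue measure equals $\int\sigma_P\,dQ(P)$ for a measure $Q$ on cells.

The second condition is automatic for cells of positive volume. It also holds for exact observations, hidden coordinates, and coordinatewise censoring. It is implicit in the gradient formula and sampler of [KMZZZ26, Appendices B and D]. We state it because some partitions into null sets, such as rays from a point, violate it.

If $x-\mu$ has density $e^{-V}$, the observed cell has density $e^{-\ell_P(\mu)}$ with respect to $Q$, where
$$\ell_P(\mu)=-\log\int e^{-V(x-\mu)}\,d\sigma_P(x).$$
We write $\mathcal L=\sum_{i=1}^n\ell_{P_i}$. Marginals of log-concave functions are log-concave [Pré73], so $\ell_P$ is convex whenever $V$ is. The noise is standard Gaussian unless stated otherwise. In that case
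$$\nabla\ell_P(\mu)=\mu-\mathbb E_\mu[x\mid P],\qquad H_P(\mu):=\nabla^2\ell_P(\mu)=I-\operatorname{Cov}_\mu[x\mid P],$$
and $0\preceq H_P\preceq I$.

**Definition 1 (Information Preservation [FKKT21, KMZZZ26]).** The partition is *identifiable* at $\mu^\star$ if $\mathcal N_{\mathcal P}(\mu)\ne\mathcal N_{\mathcal P}(\mu^\star)$ for all $\mu\ne\mu^\star$. It is *$\alpha$-information preserving* at $\mu^\star$ if, for all $\mu$,
$$d_{\rm TV}\big(\mathcal N_{\mathcal P}(\mu),\mathcal N_{\mathcal P}(\mu^\star)\big)\ge\alpha\, d_{\rm TV}\big(\mathcal N(\mu,I),\mathcal N(\mu^\star,I)\big).$$
We use the same definition for other families of distributions.

**Definition 2 (Fisher Information).** The score of a cell is $s_P=\mathbb E_{\mu^\star}[x-\mu^\star\mid P]$. We set
$$J=\mathbb E[s_Ps_P^\top]=\mathbb E[H_P(\mu^\star)],\qquad\lambda=\lambda_{\min}(J),$$
where $P\sim\mathcal N_{\mathcal P}(\mu^\star)$. The two expressions for $J$ agree by the law of total covariance.

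**Encoding of Cells.** A cell has *size* at most $b\ge1$ if it comes with its affine hull, a membership oracle, and a point $z_P\in P$ such that $\|z_P\|\le2^b$ and $B(z_P,2^{-b})\cap\operatorname{aff}P\subseteq P$. The ellipsoid method [GLS88] produces these data, with polynomial $b$, from the encodings used in [KMZZZ26]: rational polyhedra, and separation oracles with an inner-ball guarantee. Running time counts arithmetic operations and oracle calls.

## 3 Our Results

### 3.1 Polynomial-Time Estimation at the Fisher Rate

**Theorem 3.1 (Coarse Mean Estimation).** *There is an algorithm that takes only $\delta\in(0,1/2)$ and $n$ cells of size at most $b$, runs in time $\operatorname{poly}(n,d,b,\log(1/\delta))$, and has the following guarantees for every convex partition and every $\mu^\star\in\mathbb R^d$.*

*(a) The partition is identifiable at $\mu^\star$ if and only if $\lambda>0$. In that case, if $n\ge C\,\frac{d+\log(1/\delta)}{\lambda}\log\frac e\lambda$, then with probability at least $1-\delta$,*
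$$\|\widehat\mu-\mu^\star\|^2\le C\,\frac{\operatorname{tr}(J^{-1})+\lambda^{-1}\log(1/\delta)}{n}.$$

*(b) If the partition is $\alpha$-information preserving at $\mu^\star$, then $\lambda\ge2\alpha^2/\pi$. Hence, for $\varepsilon\in(0,1]$, the error is at most $\varepsilon$ with probability at least $1-\delta$ once*
$$n\ge C\,\frac{d+\log(1/\delta)}{\alpha^2}\Big(\frac1{\varepsilon^2}+\log\frac1\alpha\Big).$$

The proof is in Appendix A. Part (a) can be much stronger than any bound in terms of $\alpha$ alone.

1. If all but $O(1)$ eigenvalues of $J$ are of constant order, then $\operatorname{tr}(J^{-1})=O(d+1/\lambda)$ rather than $d/\lambda$.
2. Cut the real line at $a\ge1$ and let $\mu^\star=0$. Sending $\mu\to-\infty$ shows that $\alpha\le\Phi(-a)$, while $\lambda=\varphi(a)^2/(\Phi(a)\Phi(-a))\ge\Phi(-a)$. The leading term is then at most linear in $1/\alpha$.

### 3.2 Matching Lower Bounds

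Say that an estimator *succeeds on a set* if it has error at most $\varepsilon$ with probability at least $1-\delta$ for every mean in the set. The estimator may know both the set and the partition.

**Theorem 3.2 (Lower Bounds).** *Let $\delta\le1/8$.*

*(a) Let $\mathcal P$ be any convex partition identifiable at $\mu^\star$, and let $\varepsilon\le c/\sqrt{\log(e/\lambda)}$. Succeeding on $B(\mu^\star,3\varepsilon)$ requires*
$$n\ge c\,\frac{\operatorname{tr}(J^{-1})+\lambda^{-1}\log(1/\delta)}{\varepsilon^2}.$$

*(b) For all $d\ge2$ and $\alpha,\varepsilon\in(0,1]$, there is a convex partition that is $\alpha$-information preserving at every point of $B(0,3)$ and for which succeeding on $B(0,3)$ requires $n\ge c\,(d+\log(1/\delta))/(\alpha^2\varepsilon^2)$.*

The proof is in Appendix C. On the ball in (a), the Fisher information stays within a factor of two of $J$ (Lemma A.3). Theorems 3.1(a) and 3.2(a) therefore determine the local sample complexity of every identifiable convex partition, up to an absolute constant, as soon as
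$$\varepsilon^2\le\frac{c\,\lambda\operatorname{tr}(J^{-1})}{d\log(e/\lambda)}.\tag{2}$$

### 3.3 Log-Concave Noise and Unknown Covariance

Let $V:\mathbb R^d\to\mathbb R$ be convex and given by an evaluation oracle. To bound the running time, we assume that
$$2^{-b}\|z\|-2^b\le V(z)\le2^b(1+\|z\|)^b\quad\text{for all }z.\tag{3}$$
Gaussian, Laplace, logistic, and quartic product densities satisfy (3) with $b=O(\log 2d)$.

**Theorem 3.3 (Log-Concave Noise).** *Suppose that $x-\mu^\star$ has density $e^{-V}$ as above, with mean zero and identity covariance. Let the convex partition be $\alpha$-information preserving at $\mu^\star$ for this location family, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. The same algorithm, with the same time bound, has error at most $\varepsilon$ with probability at least $1-\delta$ once*
$$n\ge\frac{Cd}{\alpha^2\varepsilon^2}\log\frac d{\alpha\varepsilon\delta}.$$

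The noise distribution must be known, even when it is Gaussian.

**Theorem 3.4 (Unknown Covariance).** *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm estimates $\mu^\star$ to error $1/3$ with probability $2/3$ from coarse samples of $\mathcal N(\mu^\star,\Sigma^\star)$ with $\Sigma^\star$ unknown. This holds even under all of the following promises:*

- *$\|\mu^\star\|_\infty\le2$, and $\Sigma^\star$ is diagonal with $I\preceq\Sigma^\star\preceq4I$;*
- *the partition is known and consists of $O(d^2)$ polyhedra, each with at most four facets;*
- *the partition is $\Omega(d^{-3})$-information preserving at $(\mu^\star,\Sigma^\star)$ within the family of all nondegenerate Gaussians.*

These theorems are proved in Appendices D and E.

## 4 Overview of Main Proofs

Our estimator is any point with $\mathcal L(\widehat\mu)\le\min\mathcal L+1$. We explain why such a point is accurate and how to find one.

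### 4.1 Main Statistical Ideas

**Challenge and Idea I (Gradient Noise).** The stochastic gradients of [KMZZZ26] use one random point from each cell. At $\mu^\star$ their covariance is $I$ before truncation, however little information the cells carry. Dividing this noise by a curvature of order $\alpha^2$ leads to $\alpha^{-4}$ samples. The exact gradient of $\ell_P$ has covariance $J$, which is small in exactly the directions where the curvature is small. We therefore work with $\mathcal L$ itself.

**Challenge and Idea II (Stability of the Curvature).** To exploit this, we need $\nabla^2\mathcal L\approx nJ$ near $\mu^\star$. An absolute bound on third derivatives gives this only within distance about $\lambda$. The next lemma gives it within distance about $1/\sqrt{\log(e/\lambda)}$.

**Lemma 4.1 (Stability of Variance Reduction).** *Let $P$ be a nonempty convex set, let $u$ be a unit vector, and let $h(\mu)=u^\top H_P(\mu)u$. Either $h\equiv0$, or $h>0$ everywhere and*
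$$\|\nabla h\|\le9h\sqrt{\log(e/h)}.$$

To prove it, we split the Gaussian into two independent halves. Up to a factor of two, $h(\mu)$ is then the average of a *fixed* bounded nonnegative function under a strongly log-concave measure tilted by $\mu$. Such averages change slowly in relative terms.

### 4.2 Main Algorithmic Ideas

The function $e^{-\mathcal L}$ is a product of integrals over the cells. If we keep the integration variables, it becomes a marginal of an explicit log-concave function. Repeating each hidden point $k$ times gives the marginal $e^{-k\mathcal L}$, which concentrates near the minimizer. This replication device is from [DGR02], and optimization by log-concave sampling is from [KV06, LV06]. Growth of $\mathcal L$ lets us compute a search radius from the data.

**Proposition 4.2 (Approximate Maximum Likelihood).** *Let $V$ be convex and satisfy (3), and let the cells have size at most $b$. Suppose that some unknown point $\mu^\star$ satisfies*
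$$\mathcal L(\mu)-\mathcal L(\mu^\star)\ge\|\mu-\mu^\star\|\quad\text{whenever }\|\mu-\mu^\star\|\ge1.\tag{4}$$
*Then in time $\operatorname{poly}(n,d,b,\log(1/\delta))$ one can find, with probability at least $1-\delta$, a point $\widehat\mu$ with $\mathcal L(\widehat\mu)\le\min\mathcal L+1$.*

The proof is in Appendix B.

## 5 Conclusion

For convex partitions and small error, polynomial-time estimation of a Gaussian mean needs only a constant factor more samples than unrestricted estimation. Two statistical gaps remain at larger error. We do not know whether the term $\log(1/\alpha)$ in Theorem 3.1(b) is necessary, and we have not determined the complexity of each individual partition outside the range (2). We have also not optimized the polynomial in the running time. It would be useful to attain these rates with a method as light as stochastic gradient descent.

## A Proof of Theorem 3.1 (Coarse Mean Estimation)

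**Outline.** We prove Lemma 4.1 in A.1 and derive its consequences for the population likelihood in A.2. In A.3 we control the empirical score and Hessian at $\mu^\star$. In A.4 we locate all approximate minimizers of $\mathcal L$.

### A.1 Stability of Variance Reduction

We use two classical inequalities.

**Fact A.1 ([BL76, BÉ85]).** *Let $\nu\propto e^{-W}$ with $W$ smooth and $\nabla^2W\succeq2I$. Every smooth Lipschitz function $g$ satisfies*
$$\operatorname{Var}_\nu g\le\mathbb E_\nu\big[\nabla g^\top(\nabla^2W)^{-1}\nabla g\big],\qquad\operatorname{Ent}_\nu(g^2)\le\mathbb E_\nu\|\nabla g\|^2,$$
*where $\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$.*

We also use a standard change-of-measure estimate.

**Fact A.2.** *Suppose that $\mathbb Ee^{tZ}\le e^{t^2}$ for all $t\in\mathbb R$, that $0\le a\le M$, and that $\mathbb Ea>0$. Then $|\mathbb E[aZ]|\le2\,\mathbb E[a]\sqrt{\log(M/\mathbb Ea)}$.*

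*Proof.* Jensen's inequality under the density $a/\mathbb Ea$ gives $t\,\mathbb E[aZ]/\mathbb Ea\le\log(M/\mathbb Ea)+t^2$. Optimize over $t$. ∎

*Proof of Lemma 4.1.* Define
$$U(y)=-\log\int e^{-\|x-y\|^2}d\sigma_P(x),\qquad A(y)=\nabla^2U(y).$$
The function $U$ is smooth and convex, and $A$ equals $2I$ minus four times a covariance matrix. Thus $0\preceq A\preceq2I$. Since $\int e^{-\|x-y\|^2-\|y-\mu\|^2}dy$ is a constant multiple of $e^{-\|x-\mu\|^2/2}$,
$$\ell_P(\mu)=\text{const}-\log\int e^{-U(y)-\|y-\mu\|^2}dy.\tag{5}$$
Let $\nu_\mu$ be the probability measure proportional to this integrand. All expectations in this proof are under $\nu_\mu$. Its potential has Hessian $2I+A$, so Fact A.1 applies. Its tails are Gaussian and $\nabla U$ is Lipschitz, which justifies the differentiations below.

**Step I (Comparison with an Average).** Substitute $y=\mu+z$ in (5) and differentiate twice. This gives $H_P(\mu)=\mathbb EA-\operatorname{Cov}(\nabla U)$. With $a=u^\top Au\in[0,2]$ and $g=\partial_uU-\mathbb E\partial_uU$, it reads
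$$h=\mathbb Ea-\mathbb Eg^2.$$
We have $\nabla g=Au$, and $s^2/(2+s)\le s/2$ for $s\in[0,2]$. Fact A.1 therefore yields
$$\mathbb Eg^2\le\mathbb E\big[u^\top A(2I+A)^{-1}Au\big]\le\tfrac12\mathbb Ea.$$
Consequently,
$$h\le\mathbb Ea\le2h,\qquad\mathbb Eg^2\le h,\qquad\operatorname{Ent}(g^2)\le\mathbb E\|Au\|^2\le2\,\mathbb Ea\le4h.\tag{6}$$
If $h$ vanishes at one point, then $a\equiv0$, because $a$ is continuous and $\nu_\mu$ has full support. Then $h\equiv0$. Assume from now on that $h>0$.

**Step II (Differentiating the Average).** Fix a unit vector $w$ and put
$$Z=\partial_w\log\nu_\mu(y)=2\langle w,y-\mathbb Ey\rangle,$$
where the derivative is in $\mu$. Tilting $\nu_\mu$ by $e^{tZ}$ gives $\nu_{\mu+tw}$, under which $\operatorname{Var}Z\le2$ by Fact A.1. Hence $t\mapsto\log\mathbb Ee^{tZ}$ has second derivative at most $2$, and so $\mathbb Ee^{tZ}\le e^{t^2}$.

Neither $a$ nor $\partial_uU$ depends on $\mu$. Differentiating the mean of the first and the variance of the second gives
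$$\partial_wh=\mathbb E[aZ]-\mathbb E[g^2Z].$$
Fact A.2 and (6) give $|\mathbb E[aZ]|\le4h\sqrt{\log(2/h)}$. The variational formula for entropy and (6) give
$$\pm\mathbb E[g^2Z]\le\operatorname{Ent}(g^2)+\mathbb E[g^2]\log\mathbb Ee^{\pm Z}\le5h.$$
Since $h\le1$, the two bounds sum to at most $9h\sqrt{\log(e/h)}$. ∎

### A.2 Local Growth and Identifiability

When $\lambda>0$, set
$$\kappa=9\sqrt{\log(e/\lambda)},\qquad r=\frac1{20\kappa}.$$
The function $h\mapsto h\sqrt{\log(e/h)}$ increases on $(0,1]$. Considering $h\le\lambda$ and $h\ge\lambda$ separately shows that $9h\sqrt{\log(e/h)}\le\kappa(h+\lambda)$. By Lemma 4.1, $\log(h+\lambda)$ is thus $\kappa$-Lipschitz. In matrix form, for all $P,\mu,\mu'$,
$$H_P(\mu')+\lambda I\preceq e^{\kappa\|\mu'-\mu\|}\big(H_P(\mu)+\lambda I\big).\tag{7}$$

**Lemma A.3.** *Let $\lambda>0$, let $\mu,\mu'\in B(\mu^\star,r)$, and put $\Delta=\mu'-\mu$. Then*
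$$\tfrac12J\preceq\mathbb E_{P\sim\mathcal N_{\mathcal P}(\mu)}H_P(\mu')\preceq2J,\qquad\tfrac14\Delta^\top J\Delta\le\mathrm{KL}\big(\mathcal N_{\mathcal P}(\mu)\,\|\,\mathcal N_{\mathcal P}(\mu')\big)\le\Delta^\top J\Delta.$$

*Proof.* Fix a unit vector $u$. The quantity $q(\mu)=\mathbb E_\mu[u^\top H_P(\mu^\star)u]$ is the $\mathcal N(\mu,I)$-average of a fixed $[0,1]$-valued function of $x$. Fact A.2, with $Z=\langle w,x-\mu\rangle$ for unit $w$, gives $\|\nabla q\|\le2q\sqrt{\log(1/q)}$. So $\log(q+\lambda)$ is also $\kappa$-Lipschitz.

Together with (7), this shows that $\mathbb E_\mu[u^\top H_P(\mu')u]+\lambda$ is within a factor $e^{2\kappa r}=e^{0.1}$ of $u^\top Ju+\lambda$. The first claim follows because $\lambda\le u^\top Ju$.

The divergence equals $\mathbb E_\mu[\ell_P(\mu')-\ell_P(\mu)]$, and $\mathbb E_\mu\nabla\ell_P(\mu)=0$. The second claim now follows from Taylor's formula. ∎

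**Lemma A.4.** *Identifiability at $\mu^\star$ is equivalent to $\lambda>0$. Moreover, $\alpha$-information preservation implies $\lambda\ge2\alpha^2/\pi$.*

*Proof.* Suppose $\lambda>0$. The convex function $\mu\mapsto\mathrm{KL}(\mathcal N_{\mathcal P}(\mu^\star)\|\mathcal N_{\mathcal P}(\mu))$ vanishes at $\mu^\star$ and is positive on the rest of $B(\mu^\star,r)$. It is therefore positive at every $\mu\ne\mu^\star$.

Suppose instead that $u^\top Ju=0$ for a unit vector $u$. Then $\langle u,s_P\rangle=0$ and $u^\top H_P(\mu^\star)u=0$ almost surely. By Lemma 4.1, $\ell_P$ is almost surely constant on the line $\mu^\star+\mathbb Ru$, so identifiability fails.

For the last claim, let $z=x-\mu^\star$ and let $u$ be any unit vector. The likelihood ratio of $\mathcal N(\mu^\star+tu,I)$ to $\mathcal N(\mu^\star,I)$ is $1+t\langle u,z\rangle+o(t)$ in $L^1$. The coarse likelihood ratio is its conditional expectation, which is $1+t\langle u,s_P\rangle+o(t)$. Letting $t\to0$ in Definition 1 gives
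$$\sqrt{u^\top Ju}\ge\mathbb E|\langle u,s_P\rangle|\ge\alpha\,\mathbb E|\langle u,z\rangle|=\alpha\sqrt{2/\pi}.\qquad∎$$

### A.3 Concentration of the Score and the Hessian

Put $t=\log(4/\delta)$ and $\rho=12\sqrt{d+t}$. The hypothesis on $n$ in Theorem 3.1(a), with $C$ large enough, gives
$$8\rho\le r\sqrt{n\lambda}.\tag{8}$$
Define
$$\xi=(nJ)^{-1/2}\sum_is_{P_i},\qquad\Xi(\theta)=(nJ)^{-1/2}\,\nabla^2\mathcal L(\mu^\star+\theta)\,(nJ)^{-1/2}-I,\qquad\eta^2=\frac{3(t+\log2d)}{n\lambda}.$$
By (8), $\eta\le1/4$.

**Lemma A.5.** *With probability at least $1-3\delta/4$,*
$$\|\Xi(0)\|\le\eta,\qquad\|\xi\|\le\rho,\qquad\|J^{-1/2}\xi\|^2\le16\operatorname{tr}(J^{-1})+32t/\lambda.$$

*Proof.* **The Hessian.** The matrices $J^{-1/2}H_{P_i}(\mu^\star)J^{-1/2}$ are independent, have mean $I$, and lie between $0$ and $I/\lambda$. For such matrices, the matrix Chernoff bound [Tro12] states that the average deviates from $I$ by more than $\eta\le1$ with probability at most $2d\,e^{-n\lambda\eta^2/3}$. This equals $e^{-t}$.

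**The score.** Let $\|v\|\le r/2$, and consider the Taylor remainder
$$W_P=\ell_P(\mu^\star+2v)-\ell_P(\mu^\star)+2\langle v,s_P\rangle.$$
Since $0\preceq H_P\preceq I$, we have $0\le W_P\le2\|v\|^2\le1$. Lemma A.3 gives $\mathbb EW_P\le4v^\top Jv$. The variable $e^{2\langle v,s_P\rangle-W_P}$ is a likelihood ratio, so it has mean one. By Cauchy–Schwarz,
$$\mathbb Ee^{\langle v,s_P\rangle}\le(\mathbb Ee^{W_P})^{1/2}\le(1+2\,\mathbb EW_P)^{1/2}\le e^{4v^\top Jv}.$$
Take $v=(nJ)^{-1/2}w$. Independence and (8) give
$$\mathbb Ee^{\langle w,\xi\rangle}\le e^{4\|w\|^2}\quad\text{for }\|w\|\le4\rho.\tag{9}$$
For a unit vector $u$, the choice $w=\rho u/16$ yields $\Pr[\langle u,\xi\rangle\ge\rho/2]\le e^{-\rho^2/64}$. A union bound over a $1/2$-net of the sphere of size at most $5^d$ shows that the event $\mathcal A=\{\|\xi\|\le\rho\}$ fails with probability at most $e^{-t}$.

**The weighted score.** If $\|w\|>4\rho$, then $\langle w,\xi\rangle\le\|w\|^2/4$ on $\mathcal A$. With (9), this gives $\mathbb E[e^{\langle w,\xi\rangle}\mathbf 1_{\mathcal A}]\le e^{4\|w\|^2}$ for *all* $w$. As in [HKZ12], average this over $w=\frac{\sqrt\lambda}4J^{-1/2}\zeta$ with $\zeta\sim\mathcal N(0,I)$. Writing $\lambda_j$ for the eigenvalues of $J$, we obtain
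$$\mathbb E\big[e^{\lambda\|J^{-1/2}\xi\|^2/32}\mathbf 1_{\mathcal A}\big]\le\mathbb Ee^{\lambda\zeta^\top J^{-1}\zeta/4}=\prod_j\Big(1-\frac\lambda{2\lambda_j}\Big)^{-1/2}\le e^{\lambda\operatorname{tr}(J^{-1})/2}.$$
By Markov's inequality, the probability that $\mathcal A$ holds and the third bound fails is at most $e^{-t}$. ∎

### A.4 Putting It Together

Work on the event of Lemma A.5. Write
$$F(\theta)=\mathcal L(\mu^\star+\theta)-\mathcal L(\mu^\star),\qquad|\theta|=\|(nJ)^{1/2}\theta\|.$$
Then $\nabla F(0)=-(nJ)^{1/2}\xi$ and $\|\theta\|\le|\theta|/\sqrt{n\lambda}$.

**Step I (Localization).** For $\|\theta\|\le r$, applying (7) in both directions gives
$$\pm\big(H_P(\mu^\star+\theta)-H_P(\mu^\star)\big)\preceq2\kappa\|\theta\|\big(H_P(\mu^\star)+\lambda I\big).$$
Summing over the samples and using $\lambda I\preceq J$, we get
$$\|\Xi(\theta)\|\le\eta+2\kappa\|\theta\|(2+\eta)\le\eta+5\kappa\|\theta\|\le\tfrac12.\tag{10}$$
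By (8), the ellipsoid $\mathcal E=\{|\theta|\le8\rho\}$ lies in $B(0,r)$. On $\mathcal E$ we therefore have $F(\theta)\ge-\rho|\theta|+|\theta|^2/4$. On the boundary of $\mathcal E$, this is $8\rho^2>1$.

Since $F$ is convex, $F(0)=0$, and $r<1$, it follows that $F(\theta)>\max\{1,\|\theta\|\}$ outside $\mathcal E$. Thus (4) holds, and $F$ has a minimizer $\theta_0$ in the interior of $\mathcal E$.

Run Proposition 4.2 with failure probability $\delta/4$. On success, $\widehat\theta=\widehat\mu-\mu^\star$ satisfies $F(\widehat\theta)\le F(\theta_0)+1\le1$, so $\widehat\theta\in\mathcal E$. By (10), $|\widehat\theta-\theta_0|^2/4\le1$. Hence
$$\|\widehat\theta-\theta_0\|\le2/\sqrt{n\lambda}.\tag{11}$$

**Step II (Linearization).** Let $\overline\Xi=\int_0^1\Xi(s\theta_0)\,ds$. The equation $\nabla F(\theta_0)=0$ can be written as
$$\theta_0=(nJ)^{-1/2}\xi-(nJ)^{-1/2}\,\overline\Xi\,(nJ)^{1/2}\theta_0.$$
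By (8) and (10), the last term has norm at most
$$\frac{8\rho}{\sqrt{n\lambda}}\,\|\overline\Xi\|\le r\big(\eta+5\kappa\|\theta_0\|\big)=r\eta+\tfrac14\|\theta_0\|.$$
Therefore
$$\|\theta_0\|\le\tfrac43\big(\|J^{-1/2}\xi\|/\sqrt n+r\eta\big).\tag{12}$$

It remains to bound $r\eta$. The inequality $\log(2s)\le s$ gives $\log2d\le d\lambda+\log(1/\lambda)$. Since $r^2\le1/\log(e/\lambda)$ and $J\preceq I$,
$$r^2\eta^2\le\frac3n\Big(\frac t\lambda+d+\frac1\lambda\Big)\le\frac3n\Big(\frac t\lambda+2\operatorname{tr}(J^{-1})\Big).$$
Combining this with (11), (12), and Lemma A.5 proves the error bound in (a). Lemma A.4 gives the identifiability statement. Part (b) follows from (a), Lemma A.4, and $\operatorname{tr}(J^{-1})\le d/\lambda$. ∎

## B Proof of Proposition 4.2 (Approximate Maximum Likelihood)

We use the same sampling result as the earlier algorithm.

**Theorem B.1 ([LV06]; see [KMZZZ26, Theorem D.1]).** *Let $K\subseteq\mathbb R^m$ be a convex body with a membership oracle and known balls $B(z_0,r_0)\subseteq K\subseteq B(z_0,R_0)$. Let $g$ be convex on $K$, with an evaluation oracle and a known bound $M\ge2$ on $\sup g-\inf g$. One can sample within total variation distance $\delta$ of the density proportional to $e^{-g}\mathbf 1_K$ in time $\operatorname{poly}(m,\log(R_0/r_0),\log M,\log(1/\delta))$.*

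Call a number *moderate* if it is at most $2^{p}$ for an explicit polynomial $p$ in $n,d,b,\log(1/\delta)$.

**Step I (A Search Radius).** Integrating over the inner ball of a cell and using (3) gives
$$\ell_P(\mu)\le2^b(2+2^b+\|\mu\|)^b+d\log(2^bd).\tag{13}$$
In orthonormal coordinates on $\operatorname{aff}P$, centered at the projection of $\mu$, the distance $\|x-\mu\|$ is at least $1/d$ times the $\ell_1$-norm of $x$. Hence
$$\int e^{-\gamma\|x-\mu\|}d\sigma_P(x)\le(2d/\gamma)^d\quad\text{for }0<\gamma\le1.\tag{14}$$
By (3) and (14), $\ell_P\ge-2^b-d\log(2^{b+1}d)$ everywhere. So $\mathcal L(0)-\inf\mathcal L\le D_0$ for a known moderate $D_0$.

Applying (4) at $\mu=0$ gives $\|\mu^\star\|\le D_0+1$. Also by (4), $\mathcal L$ has a minimizer $\mu_0\in B(\mu^\star,1)$. Thus $\mu_0\in B(0,D)$ for $D=D_0+2$.

**Step II (Sampling Suffices).** Let $k=\lceil2d+2\log(3/\delta)\rceil$ and $\Psi=k(\mathcal L-\min\mathcal L)$. Let $\pi\propto e^{-\Psi}$ on $B(0,D)$. Convexity gives $\Psi((\mu+\mu_0)/2)\le\Psi(\mu)/2$. A change of variables then gives
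$$\int_{B(0,D)}e^{-\Psi/2}\le2^d\int_{B(0,D)}e^{-\Psi},$$
that is, $\mathbb E_\pi e^{\Psi/2}\le2^d$. By Markov's inequality,
$$\pi\big(\mathcal L>\min\mathcal L+1\big)\le2^de^{-k/2}\le\delta/3.$$

**Step III (Lifting).** The measure $\pi$ is the $\mu$-marginal of the log-concave density proportional to
$$\exp\Big(-\sum_{i=1}^n\sum_{j=1}^kV(x_{ij}-\mu)\Big),\qquad\mu\in B(0,D),\quad x_{ij}\in P_i.$$
By (3) and (14), for $R>D$,
$$\Pr\big[\|x_{ij}\|>R\mid\mu\big]\le\exp\big(\ell_{P_i}(\mu)+2^b-2^{-b-1}(R-D)\big)\,(2^{b+2}d)^d.$$
By (13), a moderate $R\ge2^b+1$ makes this at most $\delta/(3nk)$. Restricting every $x_{ij}$ to $B(0,R)$ therefore changes the joint law by at most $\delta/3$ in total variation.

Within its affine hull, the restricted domain is convex and has dimension at most $(nk+1)d$. It contains the ball of radius $2^{-b}$ around the point $\mu=0$, $x_{ij}=z_{P_i}$, and it has moderate diameter. By (3), the exponent has moderate oscillation on it. Apply Theorem B.1 with error $\delta/3$ and output the $\mu$-coordinate. ∎

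## C Proof of Theorem 3.2 (Lower Bounds)

### C.1 A Testing Bound

The following lemma combines the standard methods of Assouad and Le Cam [Tsy09, Chapter 2].

**Lemma C.1.** *Let distributions $p_\theta$, indexed by $\theta\in B(0,3\varepsilon)\subset\mathbb R^k$, satisfy $\mathrm{KL}(p_\theta\|p_{\theta'})\le\sum_j\lambda_j(\theta_j-\theta'_j)^2$. Put $T=\sum_j\lambda_j^{-1}$. For $\delta\le1/8$, succeeding on this ball requires*
$$n\ge c\,\big(T+\log(1/\delta)\max_j\lambda_j^{-1}\big)/\varepsilon^2.$$

*Proof.* Let $a_j=3\varepsilon/\sqrt{\lambda_jT}$, and draw $\theta$ uniformly from $\prod_j\{\pm a_j\}$, so that $\|\theta\|=3\varepsilon$. Suppose that $n\le T/(288\varepsilon^2)$. Parameters that differ in one sign then give $n$-sample laws with divergence at most $1/8$, and hence total variation at most $1/4$. Any estimator thus gets each sign wrong with probability at least $3/8$.

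Let $W$ be the sum of $a_j^2$ over the wrong signs. Then $\mathbb EW\ge27\varepsilon^2/8$. But $W\le\min\{\|\widehat\theta-\theta\|^2,9\varepsilon^2\}$, so success implies $\mathbb EW\le(1+9\delta)\varepsilon^2\le17\varepsilon^2/8$. This is a contradiction.

Next, a successful estimator distinguishes $2\varepsilon e_j$ from $-2\varepsilon e_j$ with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-16n\lambda_j\varepsilon^2}$. Hence $n\ge\log(1/\delta)/(48\lambda_j\varepsilon^2)$. Averaging the two bounds proves the lemma. ∎

For part (a), choose $c$ so that $3\varepsilon\le r$. By Lemma A.3, Lemma C.1 then applies to $p_\theta=\mathcal N_{\mathcal P}(\mu^\star+\theta)$ in an eigenbasis of $J$.

### C.2 A Worst-Case Partition

For $\beta\in(0,1]$, divide the plane into the three convex cells
$$\{x_1\le0\},\qquad\{0<x_1\le1+\beta x_2\},\qquad\{x_1>\max(0,1+\beta x_2)\}.$$
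Let $p(\mu)$ be the mass of the middle cell. This function is $1$-Lipschitz, and
$$\partial_2p(\mu)=\beta\,\mathbb E_\mu\big[\varphi(1+\beta x_2-\mu_1)\mathbf 1\{1+\beta x_2>0\}\big].$$
The derivative lies in $[0,\beta]$ everywhere. Restricting the expectation to $x_2\in[0,1]$ shows that it is at least $c\beta$ on $[-4,4]^2$.

**Information Preservation.** Let $\mu\in[-3,3]^2$, let $\mu'=\mu+\Delta$ be arbitrary, and let $v$ be the total variation distance between their coarse laws. The first cell gives $\min\{1,|\Delta_1|\}\le Cv$. If $|\Delta_1|\ge1$, then $v\ge c$. Otherwise,
$$c\beta\min\{1,|\Delta_2|\}\le|p(\mu_1,\mu_2')-p(\mu)|\le v+|\Delta_1|\le Cv.$$
In both cases, $v\ge c\beta\min\{1,\|\Delta\|\}$.

Now take the product of $\lfloor d/2\rfloor$ copies of this partition. If $d$ is odd, also reveal the sign of the last coordinate, which satisfies the same bound. By [Kon24, Theorem 1], product measures whose factors are at distances $v_j$ are at distance at least $c\min\{1,(\sum_jv_j^2)^{1/2}\}$.

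For $\mu\in B(0,3)$ and any $\mu'\in\mathbb R^d$, the coarse distance is therefore at least $c_0\beta\min\{1,\|\mu-\mu'\|\}$, where $c_0>0$ is an absolute constant. The distance between the Gaussians themselves is at most $\min\{1,\|\mu-\mu'\|\}$. So the partition is $c_0\beta$-information preserving on $B(0,3)$.

**Indistinguishability.** Each of the three planar cells contains a fixed unit square, so it has mass at least $c$ for all means in $[-3,3]^2$. Changing $\mu_2$ by $s$ changes each mass by at most $\beta|s|$. Within this range of means, $\mathrm{KL}\le\chi^2\le C\beta^2s^2$.

If $\alpha\le c_0$, take $\beta=\alpha/c_0$. Fix the odd coordinates of the mean at zero, and apply Lemma C.1 to the $\lfloor d/2\rfloor$ even coordinates with $\lambda_j=C\beta^2$. If $\alpha>c_0$, apply the lemma to the partition into singletons, with $\lambda_j=1$. This proves part (b). ∎

## D Proof of Theorem 3.3 (Log-Concave Noise)

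Lemma 4.1 is specific to Gaussians. We replace it with a volume comparison, similar to the prior-mass argument for posterior contraction [GGV00]. Write $f=e^{-V}$ and $f_\theta=f(\cdot-\theta)$, and let $z\sim f$.

**Lemma D.1.** *For $\|\theta\|\le1$, we have $\|\theta\|/7\le d_{\rm TV}(f_\theta,f)\le12d\|\theta\|$.*

*Proof.* Write $\theta=su$ with $\|u\|=1$ and $0<s\le1$. By Chebyshev's inequality, $\langle u,z\rangle\in(-2,2]$ with probability at least $3/4$. This interval is covered by at most $5/s$ intervals of length $s$, so some $(a-s,a]$ has probability at least $3s/20$. The halfspace $\{\langle u,\cdot\rangle\le a\}$ then gives the lower bound.

For the upper bound, translate $f$ so that $V$ is minimized at $0$. Integration by parts gives $\mathbb E\nabla V(z)=0$ and $\mathbb E\langle z,\nabla V(z)\rangle=d$. Convexity gives $0\le V(z)-V(0)\le\langle z,\nabla V(z)\rangle$. By Markov's inequality, the convex body $K=\{V\le V(0)+2d\}$ has mass at least $1/2$.

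A log-concave density on $\mathbb R$ with variance one is bounded by $1$ [LV07, Lemma 5.5]. Thus $K$ has width at least $1/2$ in every direction, which means that $K-K\supseteq B(0,1/2)$.

For $w\in K$, convexity gives
$$\langle w,\nabla V(z)\rangle\le V(w)-V(z)+\langle z,\nabla V(z)\rangle\le2d+\langle z,\nabla V(z)\rangle.$$
The left side has mean zero, and the right side is nonnegative with mean $3d$. Hence $\mathbb E|\langle w,\nabla V\rangle|\le6d$. Writing $u=2(w-w')$ with $w,w'\in K$ gives $\int|\partial_uf|\le24d$. Finally, $d_{\rm TV}(f_\theta,f)\le\frac s2\int|\partial_uf|$. ∎

*Proof of Theorem 3.3.* Let $F(\theta)=\mathcal L(\mu^\star+\theta)-\mathcal L(\mu^\star)$. This function is convex, and $e^{-F(\theta)}$ is the likelihood ratio of the $n$ observations. Put $\tau=\varepsilon\delta/(100nd)$.

**Step I (Nearby Means Are Likely).** For $\|\theta\|\le\tau$, the two $n$-sample laws are at total variation distance $\mathbb E(1-e^{-F(\theta)})_+\le12nd\tau$. Thus $\Pr[F(\theta)>1]\le\delta/4$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$ the set
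$$G=\{\theta\in B(0,\tau):F(\theta)\le1\}$$
has at least half the volume of $B(0,\tau)$.

**Step II (Distant Means Are Unlikely).** Let $S=\{\varepsilon/4\le\|\theta\|\le\varepsilon\}$. For $\theta\in S$, Lemma D.1 and information preservation put the one-sample coarse laws at distance at least $\alpha\varepsilon/28$. Since $\int\sqrt{pq}\le\sqrt{1-d_{\rm TV}(p,q)^2}$, we get $\mathbb Ee^{-F(\theta)/2}\le e^{-cn\alpha^2\varepsilon^2}$. So, with probability at least $1-\delta/2$,
$$\int_Se^{-F/2}\le\frac2\delta\,e^{-cn\alpha^2\varepsilon^2}\operatorname{vol}B(0,\varepsilon).$$

**Step III (Convexity).** Suppose that both events hold and that $F(\theta_0)\le1$ for some $\theta_0$ with $\|\theta_0\|=\varepsilon$. Then $F\le1$ on $(\theta_0+G)/2\subseteq S$, so
$$\int_Se^{-F/2}\ge e^{-1/2}\,2^{-d-1}\operatorname{vol}B(0,\tau).$$
Comparing the two bounds gives
$$cn\alpha^2\varepsilon^2\le d\log(200nd/\delta)+\log(8/\delta),$$
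which contradicts the hypothesis on $n$.

Hence $F>1$ on the sphere of radius $\varepsilon$. By convexity, $F(\theta)>\|\theta\|/\varepsilon$ whenever $\|\theta\|\ge\varepsilon$. In particular (4) holds, and the point returned by Proposition 4.2 is within $\varepsilon$ of $\mu^\star$. Replacing $\delta$ by $\delta/2$ accounts for the failure probability of that algorithm. ∎

## E Proof of Theorem 3.4 (Unknown Covariance)

**Outline.** We encode a Boolean assignment in the means and variances of a Gaussian. The cell probabilities can be computed from the constraints alone, yet they determine the Gaussian whenever the constraints have a unique solution.

### E.1 The Reduction

Consider Boolean variables $w_1,\dots,w_N$, grouped into pairs $\{i,\bar i\}$, with equations
$$\sum_{i\in S}w_i=1\qquad(S\in\mathcal S).\tag{15}$$
Here $\mathcal S$ consists of $O(N)$ sets of size at most three, and it includes every pair $\{i,\bar i\}$.

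Such systems encode circuits while preserving the number of solutions. The pairs provide negation, and a singleton equation fixes the output. A gate $z=x\wedge y$ is encoded with fresh variables $p,q,o$ by
$$\bar x+z+p=1,\qquad\bar y+z+q=1,\qquad p+q+o=1.$$
For each $(x,y)$, these equations have exactly one solution, and it has $z=x\wedge y$. By [VV86], it follows that $\mathsf{NP}=\mathsf{RP}$ if a randomized polynomial-time algorithm solves (15) with probability at least $1/2$ whenever the solution is unique.

Let $w$ be the unique solution and let $d=N+1$. Let $G^\star$ be the Gaussian with independent coordinates
$$x_0\sim\mathcal N(0,1),\qquad x_i\sim\mathcal N\big(1+w_i,(1+w_i)^2\big).$$
Then $\Pr[x_i>0]=\Phi(1)$ for $i\ge1$. For $S\in\mathcal S$, the sum $x_S=\sum_{i\in S}x_i$ has law $\mathcal N(|S|+1,|S|+3)$.

A *test* is one of the following pairs of halfspaces:

- $\{x_i>0\}$ and $\{x_j>0\}$, for $1\le i<j\le N$;
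- $\{x_S>0\}$ and $\{x_S>1\}$, for $S\in\mathcal S$.

There are $M=O(d^2)$ tests. Split each of $(-2,-1]$ and $(1,2]$ into $M$ equal intervals, and assign each test one interval on each side. For each interval, cut the slab in which $x_0$ lies in that interval by the two halfspaces of its test. The remaining cells are $\{x_0\le-2\}$, $\{-1<x_0\le1\}$, and $\{x_0>2\}$.

Every cell probability under $G^\star$ is an explicit expression in $\Phi$ that does not involve $w$. We can therefore simulate polynomially many coarse samples, up to total variation $0.01$, in polynomial time. Rounding an estimate of the mean with error at most $1/3$ reveals $w$. It remains to verify information preservation.

### E.2 Information Preservation

Let $G$ be any nondegenerate Gaussian. Let $v$ be the total variation distance between the coarse laws of $G$ and $G^\star$, and put $\eta=Mv$. We show that
$$d_{\rm TV}(G,G^\star)\le Cd\eta,$$
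which gives $\alpha=\Omega(1/(dM))=\Omega(d^{-3})$. We may assume that $d\eta$ is below a small absolute constant, since the claim is trivial otherwise.

**Step I (The Coordinate $x_0$).** The events $\{x_0\le-1\}$ and $\{x_0\le1\}$ are unions of cells. Inverting $\Phi$ shows that, under $G$, $x_0$ has mean $O(\eta)$ and variance $1+O(\eta)$. Each slab has $G^\star$-mass $\Omega(1/M)$. So, conditional on a slab, the outcome probabilities of its test under $G$ and $G^\star$ agree up to $O(\eta)$.

**Step II (Single Halfspaces).** Under $G$, write the law of $(x_1,\dots,x_N)$ given $x_0=t$ as $\mathcal N(m+t\beta,\Gamma)$. A test halfspace $\{\langle a,x\rangle>\gamma\}$ has conditional probability $\Phi(g(t))$, where
$$g(t)=\frac{\langle a,m+t\beta\rangle-\gamma}{\sqrt{a^\top\Gamma a}}.$$
Under $G^\star$, the corresponding function is a constant $g^\star\in[0,2]$. By Step I and the mean value theorem for integrals, $g=g^\star+O(\eta)$ at one point of $[-2,-1]$ and one point of $[1,2]$. Since $g$ is affine,
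$$g(t)=g^\star+O(\eta)\quad\text{for all }|t|\le2.\tag{16}$$
Put $s_i=\sqrt{\Gamma_{ii}}$. Applying (16) to $\{x_i>0\}$ gives
$$m_i=s_i(1+O(\eta)),\qquad\beta_i=s_i\,O(\eta).$$

**Step III (Correlations).** Let $\rho_{ij}=\Gamma_{ij}/(s_is_j)$, and let $\Phi_2(\cdot,\cdot;\rho)$ be the standard bivariate normal distribution function with correlation $\rho$. It is $1$-Lipschitz in each of its first two arguments. The test for $i,j$ and (16) therefore give
$$\Phi_2(1,1;\rho_{ij})=\Phi_2(1,1;0)+O(\eta).$$
The derivative of $\Phi_2(1,1;\rho)$ in $\rho$ is the bivariate density at $(1,1)$. It is positive on $(-1,1)$ and bounded below near $0$. Hence $\rho_{ij}=O(\eta)$.

**Step IV (Recovering the Assignment).** Apply (16) at $t=0$ to both halfspaces of the test for $S$. The difference of the two values is $(\sum_{i,j\in S}\Gamma_{ij})^{-1/2}$. It follows that
$$\sum_{i,j\in S}\Gamma_{ij}=|S|+3+O(\eta),\qquad\sum_{i\in S}m_i=|S|+1+O(\eta).$$
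Every index lies in some $S$, so Step II and the second equation give $s_i=O(1)$. Steps II and III then give
$$\sum_{i\in S}s_i=|S|+1+O(\eta),\qquad\sum_{i\in S}s_i^2=|S|+3+O(\eta).\tag{17}$$
For $S=\{i,\bar i\}$, these imply $s_i+s_{\bar i}=3+O(\eta)$ and $(s_i-s_{\bar i})^2=1+O(\eta)$. Thus $s_i=1+w'_i+O(\eta)$ for some Boolean vector $w'$. By (17), each integer $\sum_{i\in S}w'_i$ equals $1+O(\eta)$, and so equals $1$. Uniqueness of the solution gives $w'=w$.

All entries of the means and covariances of $G$ and $G^\star$ therefore agree up to $O(\eta)$. Since $\Sigma^\star\succeq I$ and $d\eta$ is small, the formula for the divergence between Gaussians gives $\mathrm{KL}(G\|G^\star)=O(d^2\eta^2)$. Pinsker's inequality completes the proof. ∎
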